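# On the Price of Impatience in Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization under the Independent Cascade model, a campaign may have to place one seed every $d$ rounds, before earlier cascades have finished. We ask what this pace costs: how does the best such policy compare with the best policy that always waits? Suppose that every uncertain edge of a path is among its first $D$ edges, and that $m=\lceil D/d\rceil\ge2$. We prove that, as the budget $k$ grows with $D$ and $d$ fixed, the worst-case ratio lies between an explicit constant $\gamma_m$ and $1-(1-1/m)^m$. The ratio is therefore $1-1/e+\Theta(1/m)$, and for $m=2$ it lies between $0.715$ and $0.75$. In particular, seeding one round too early can cost a quarter of the influence, however large the budget. A smaller constant loss occurs even in networks of quasi-polynomial size in which every cascade reaches only polylogarithmically many nodes, both measured in $k$.

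## 1 Introduction

Influence maximization asks for $k$ seed users whose cascades reach as much of a social network as possible [1]. In the adaptive version, later seeds may depend on the outcomes of earlier ones [2]. These outcomes take time to arrive, and a campaign with a fixed schedule cannot always wait for them.

**Model and Problem Formulation.** We use the Independent Cascade (IC) model with the feedback model of Tong and Wang [3], where one seed is placed every $d$ rounds while earlier cascades keep spreading. Let $\mathrm{OPT}(k,d)$ be the best expected influence at pace $d$. The case $d=\infty$ is Full Adoption feedback, and we call its policies *patient*. We study the ratio $\mathrm{OPT}(k,d)/\mathrm{OPT}(k,\infty)$.

**Short Cascades.** If each outcome is known within $D$ rounds, a policy at pace $d$ lacks only the last $m-1$ outcomes, where $m=\lceil D/d\rceil$. For large $k$ this is a vanishing share of the feedback. One might expect the ratio to tend to $1$, because the policy can work elsewhere in the network while it waits. The simulations in [3] point the same way: on the main datasets, the influence of the greedy policy changes little with $d$.

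**The State-of-the-art.** The guarantee of [3] compares the greedy policy with the best policy at the same pace, so it does not measure the cost of the pace. Adaptivity gaps [7], [8] compare patient policies with policies that receive no feedback. Guarantees for batched policies [9] stop at $1-1/e$. We know of no earlier result showing that a bounded delay has a cost that survives as $k\to\infty$, or that more than $1-1/e$ of the patient optimum can be retained.

**This Paper.** We prove the following.

- In any network, a patient policy can be converted to pace $d$. As $k\to\infty$, the conversion retains a fraction $\gamma_m\ge 1-1/e+1/(30m)$ of the influence that arrives within $D$ rounds of its seed.
- There are networks whose outcomes are known within $D$ rounds and in which no policy at pace $d$ retains more than $1-(1-1/m)^m+o(1)$ of the patient optimum.
- One round of impatience can cost a constant fraction even when each node reaches only $(\log k)^{O(1)}$ nodes and the network has $\exp((\log k)^{O(1)})$ nodes.

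The first two bounds agree on the order of the excess over $1-1/e$. We do not determine the exact ratio.

**Road Map.** Sec. 2 reviews related work and Sec. 3 gives the definitions. Sec. 4 states and proves the results. Secs. 5 and 6 give open problems and conclusions. Four lemmas are proved in the supplementary material.

## 2 Related Work

Golovin and Krause [2] proved that the greedy policy attains $(1-1/e)\mathrm{OPT}(k,\infty)$ under Full Adoption feedback. Tong and Wang [3] bounded the greedy policy at pace $d$ by $(1-e^{-1/\alpha})\mathrm{OPT}(k,d)$, where $\alpha\ge1$ is their regret ratio. Other works treat partial feedback [4], deadlines [5], and feedback restricted to the out-edges of seeds [6].

For the Full Adoption adaptivity gap, Chen and Peng [7] gave the lower bound $e/(e-1)$. De Azevedo and Hennebelle [8] raised it to $(3+\sqrt5)/2$ and proved the upper bound $O(\log n/\log\log n)$ for $n$ nodes. The closest positive result is that of Esfandiari *et al.* [9], who attain $1-1/e-\varepsilon$ of the sequential optimum with $O(\log n\log k)$ batches. Our guarantee exceeds $1-1/e$ for large $k$ and does not depend on $n$.

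Several of our tools have precedents. Sampling a random branch of a decision tree is standard in stochastic probing, as are tree-shaped hard instances [10]. Our second-moment lemma follows the idea of the tree-graph inequalities [11], and a similar depth factor appears in the variance bound of [12]. The last construction uses Schulman's tree codes [13] and Dinur's assignment testers [14]. Checkable proofs were applied to games against a random player in [15], and a structure resembling tree codes appears in an adaptivity-gap construction of Rubinstein and Singla [16].

## 3 Preliminaries

### 3.1 IC Model and Seeding Process

**Definition 1 (IC Model).** A network is a directed graph $G=(V,E)$ with probabilities $p_e\in(0,1]$. In a *realization* $\psi$, each edge $e$ is independently live with probability $p_e$. An edge is *uncertain* if $p_e<1$. In the round after a node becomes active, its out-edges are observed, and the heads of the live ones become active.

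**Definition 2 (Pace).** At pace $d$ there are $k$ *slots*, at times $0,d,\dots,(k-1)d$. In each slot a policy activates one node or passes, according to the history and its own random choices. Its value is the expected number of nodes that eventually become active. The largest value is $\mathrm{OPT}(k,d)$. At pace $\infty$, the diffusion terminates before each slot.

**Remark 1.** A deterministic policy attains the optimum. Given any history, the unobserved edges are independent with their original probabilities. A slower policy can imitate a faster one, so $\mathrm{OPT}(k,d)$ is nondecreasing in $d$.

### 3.2 Counting Prompt Influence

**Definition 3 (Latency).** Fix an integer $D\ge1$. A simple path is *prompt* if all its uncertain edges are among its first $D$ edges. The network has *latency at most* $D$ if all its simple paths are prompt.

**Definition 4 (Footprint).** The footprint $B(v,W,\psi)$ is the set of nodes reached from $v$ by a prompt path that is live in $\psi$ and has no node in $W$. A pass has an empty footprint. The footprint does not depend on the out-edges of nodes in $W$.

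**Definition 5 (Prompt Influence).** Suppose a deterministic patient policy $\pi$ selects $v_1,\dots,v_k$ in $\psi$, and let $W_i$ be the active set after $i$ cascades. The *credit* of step $i$ is $C_i=B(v_i,W_{i-1},\psi)$. The prompt influence of $\pi$ is $Q_D(\pi)=\sum_i\mathbb E|C_i|$.

**Remark 2.** Credits are disjoint, since $C_i\subseteq W_i\setminus W_{i-1}$. The set $C_i$ contains every node that step $i$ activates within $D$ rounds. If the latency is at most $D$, then $Q_D(\pi)$ is the whole value of $\pi$.

**Definition 6 (Secured Nodes).** A node is *secured* if it is reachable from a placed seed along edges that have been observed live or have probability $1$. Secured nodes eventually become active. Every footprint $B(v,W,\psi)$ is secured $D$ rounds after $v$ is seeded.

## 4 The Price of Impatience

### 4.1 Problem Statement

**Problem 1.** Estimate
$$\rho(D,d)=\liminf_{k\to\infty}\ \inf_{G}\ \frac{\mathrm{OPT}(k,d)}{\mathrm{OPT}(k,\infty)},$$
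where $G$ ranges over the networks of latency at most $D$.

When $D\le d$, the final extent of each cascade is known by the next slot. We therefore consider $m=\lceil D/d\rceil\ge2$.

**Definition 7 (Retention Constant).** For $m\ge2$, let $c_m>0$ be the unique solution of
$$\int_0^1\frac{c\,u^{m-1}}{1+c\,u^{m-1}}\,du=\frac1m,$$
and let $\gamma_m=c_m/(1+c_m)$. For example, $\gamma_2\approx0.7153$ and $\gamma_3\approx0.678$.

**Lemma 1.** We have $c_m<3$ and $\gamma_m\ge1-1/e+1/(30m)$.

*Proof.* See Sec. 7.1. ∎

### 4.2 Main Results

**Theorem 1.** Let $m\ge2$ and $D\le md$. In every network, every deterministic patient policy $\pi$ with budget $k$ satisfies
$$\mathrm{OPT}(k,d)\ \ge\ \Big(\gamma_m-\frac{6m\sqrt{D+1}}{k^{1/4}}\Big)\,Q_D(\pi).$$

**Theorem 2.** Let $m\ge2$, $d\ge1$, $1\le k'\le mk$ and $\varepsilon>0$. There is an acyclic network of latency at most $(m-1)d+1$ in which
$$\mathrm{OPT}(k',d)\ \le\ \Big(1-\Big(1-\frac{\lceil k'/m\rceil}{k}\Big)^m+\varepsilon\Big)\,\mathrm{OPT}\big(k,(m-1)d+1\big).$$

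Apply Theorem 1 to an optimal $\pi$, and Theorem 2 with $k'=k$. With Lemma 1 and the inequality $(1-1/m)^{m-1}\ge1/e$, we obtain our answer to Problem 1.

**Corollary 1.** If $m=\lceil D/d\rceil\ge2$, then
$$1-\frac1e+\frac1{30m}\ \le\ \gamma_m\ \le\ \rho(D,d)\ \le\ 1-\Big(1-\frac1m\Big)^m\ \le\ 1-\frac1e+\frac1{em}.$$

**Remark 3.** For $m=2$ and even $k=k'$, Theorem 2 says that moving from pace $d+1$ to pace $d$ can cost a quarter of the optimum, up to $\varepsilon$. The theorem also shows that recovering almost all of the patient value can require almost $mk$ seeds, which cancels the time saved by the faster pace.

The networks of Theorem 2 are very large compared with $k$, and so are their cascades. The next theorem gives an unspecified constant loss with far smaller ones.

**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ with the following property. For every fixed $d$ and infinitely many $k$, some acyclic network of latency at most $d+1$ satisfies
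$$\mathrm{OPT}(k,d)\le(1-\varepsilon_0)\,\mathrm{OPT}(k,d+1).$$
The network has $\exp((\log k)^{O(1)})$ nodes, and each node can reach only $(\log k)^{O(1)}$ nodes.

### 4.3 Proof of Theorem 1

We simulate $\pi$ and play some of its steps in the real network. The other steps are skipped by inventing their outcomes. A played step requires waiting $m-1$ further slots, which we fill with seeds sampled from possible futures of $\pi$. The fraction of steps played decreases over time.

Put $T=\lceil\sqrt k\rceil$ and $\zeta=m\sqrt{(D+1)/T}$. It suffices to attain $(\gamma_m-6\zeta)Q_D(\pi)$, so we may assume $\zeta\le1/6$. Let $\eta=16m/T$, which satisfies $\eta\le4\zeta^2<1$. For $0\le j\le T$, define
$$o_j=(1-\eta)c_m\,(j/T)^{m-1},\qquad q_j=\frac{o_j}{1+o_j},\qquad n_j=\lceil q_jT\rceil.$$

Pad $\pi$ with passes to $T^2$ steps. Divide these into phases of $T$ steps, numbered *downward* as $j=T,\dots,1$. We keep a simulated history of $\pi$ with a simulated active set. Continuing $\pi$ from this history in a realization reads only the out-edges of nodes outside that set.

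At the start of phase $j$, let $\sigma_j$ be the simulated history, $S_j$ the secured set, and $H_j$ everything the policy knows. Index $0$ refers to the end of the last phase. The real realization is $\psi$.

**Definition 8 (Filler).** Draw a realization $\psi^\circ$ from the law of $\psi$ given $H_j$, and continue $\pi$ from $\sigma_j$ in $\psi^\circ$. Choose one of the $jT$ remaining steps uniformly. A *filler* of phase $j$ is the pair $(v,W)$ formed by the seed of that step and the active set just before it. To place the filler is to seed $v$.

**Definition 9 (Phase $j$).** Choose a uniformly random set $I$ of $n_j$ steps of the phase. Process the $T$ steps in order, as follows.

- (**seeding-step**) Let $v$ be the seed named by $\pi$. If the step is in $I$, seed $v$, and place independent fillers in the next $m-1$ slots. Otherwise use no slot.
- (**simulating-step**) Just before the next slot, simulate the cascade of $v$ by breadth-first search outside the simulated active set. The out-edges of a reached node $u$ take their real states if (a) they were observed before the phase began, or (b) the step is in $I$ and $u$ has depth less than $D$. Otherwise they take fresh independent states.

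End the phase by passing for $m$ slots.

In case (b), $u$ is reached by fewer than $D$ edges that are really live, and $md\ge D$ rounds have elapsed. The required states have therefore been observed.

**Lemma 2.** The policy uses at most $k$ slots.

*Proof.* For $o\le3$, replacing $o$ by $(1-\eta)o$ multiplies $o/(1+o)$ by at most $1-\eta/4$. Comparing an increasing sum with the integral in Def. 7 gives $\sum_jq_j\le(1-\eta/4)T/m+1$. Hence
$$\sum_{j=1}^Tm(n_j+1)\le(1-\eta/4)T^2+3mT=T^2-mT\le(T-1)^2<k.\qquad∎$$

Let $R_j$ be the union of the remaining credits when $\pi$ is continued from $\sigma_j$ in $\psi$. Let $Y_j$ be the union of the simulated credits of phase $j$, and let $X_j\subseteq Y_j$ be the part from steps in $I$. Define
$$r_j=\mathbb E|R_j\setminus S_j|,\qquad g_j=\mathbb E|Y_j\setminus S_j|,\qquad a_j=\mathbb E|S_{j-1}\setminus S_j|.$$
Then $r_T=Q_D(\pi)$ and $r_0=0$, and our policy has value at least $\sum_ja_j$. We bound $a_j$ in two ways.

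**Lemma 3.** We have $\mathbb E|X_j\setminus S_j|\ge q_jg_j$ and $r_j-g_j-r_{j-1}\ge0$. Moreover,
$$a_j\ge q_jg_j+(r_j-g_j-r_{j-1}).\tag{1}$$

*Proof.* Let $\tilde\psi$ be $\psi$ with the fresh states of phase $j$ substituted. The simulation handles each node at most once and replaces only states that $H_j$ does not reveal. It chooses between real and fresh states before reading either. Thus, given $H_j$ and $I$, the realization $\tilde\psi$ has the law of $\psi$ given $H_j$.

Continuing $\pi$ from $\sigma_j$ in $\tilde\psi$ produces first $Y_j$ and then $R_{j-1}$, because $\tilde\psi$ and $\psi$ agree on all edges read after the phase. Therefore
$$r_j=g_j+\mathbb E|R_{j-1}\setminus S_j|.$$
It follows that $R_{j-1}\cap(S_{j-1}\setminus S_j)$ has expected size $r_j-g_j-r_{j-1}$. Since the law of $\tilde\psi$ does not depend on $I$, we also have $\mathbb E|X_j\setminus S_j|=(n_j/T)g_j\ge q_jg_j$.

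Each node of $X_j$ ends a prompt path whose first $D$ edges took their real states, so $X_j\subseteq S_{j-1}$. As $X_j$ and $R_{j-1}$ are disjoint, (1) follows. ∎

The second bound counts the fillers. Their cascades share the realization $\psi$, so their overlap must be controlled. Given $H_j$, define for a random filler $(v,W)$ and a node $t$
$$\lambda_t(\psi)=jT\cdot\Pr[\,t\in B(v,W,\psi)\mid\psi\,].$$

**Lemma 4.** Given $H_j$, we have $\mathbb E\lambda_t=\Pr[t\in R_j]\le1$ and $\mathbb E\lambda_t^2\le(D+1)\,\mathbb E\lambda_t$.

*Proof.* See Sec. 7.2. ∎

Let $\theta_j=(m-1)n_j/(jT)$. Since $q_j\le3j/T$,
$$(m-1)q_j/j\ \le\ \theta_j\ \le\ 4m/T.\tag{2}$$

**Lemma 5.** With $e_j=\tfrac12\theta_j^2(D+1)r_j+\theta_j\sqrt{(D+1)r_jg_j}$, we have
$$a_j\ge q_jg_j+\theta_jr_j-e_j.\tag{3}$$

*Proof.* The set $S_{j-1}$ contains $X_j$ and the footprints of all $(m-1)n_j$ fillers. The simulation reads $\psi$ by a rule that ignores the fillers of the current phase. Given $H_j$ and $\psi$, these sets are therefore independent.

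The size of a union is at least the sum of the sizes minus the sizes of the pairwise intersections. Hence
$$a_j\ge\mathbb E\sum_{t\notin S_j}\Big(\mathbf 1[t\in X_j]+\theta_j\lambda_t-\tfrac12\theta_j^2\lambda_t^2-\theta_j\lambda_t\mathbf 1[t\in X_j]\Big).$$
Lemmas 3 and 4 handle the first three terms. For the last, use the Cauchy–Schwarz inequality, Lemma 4 and $\mathbb E|X_j\setminus S_j|\le g_j$. ∎

We now combine the two bounds. By the choice of $o_j$, Bernoulli's inequality and (2),
$$q_j-q_{j-1}=q_j(1-q_{j-1})\big(1-(1-1/j)^{m-1}\big)\le(1-q_{j-1})\theta_j.$$
Add (1) with weight $q_{j-1}$ to (3) with weight $1-q_{j-1}$. This gives
$$a_j\ge(q_j-q_{j-1})g_j+\big(q_{j-1}+(1-q_{j-1})\theta_j\big)r_j-q_{j-1}r_{j-1}-e_j\ \ge\ q_jr_j-q_{j-1}r_{j-1}-e_j.$$
The sum telescopes to $\sum_ja_j\ge q_TQ_D(\pi)-\sum_je_j$.

Lemma 3 gives $r_j\le Q_D(\pi)$ and $\sum_jg_j\le Q_D(\pi)$. With (2) and Cauchy–Schwarz, we obtain $\sum_je_j\le(8\zeta^2+4\zeta)Q_D(\pi)$. Finally, $q_T\ge\gamma_m-\eta\ge\gamma_m-4\zeta^2$ and $12\zeta^2+4\zeta\le6\zeta$. This proves Theorem 1. ∎

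**Remark 4.** The conversion runs in polynomial time given access to $\pi$. It does not find a good $\pi$, so it is consistent with the hardness of approximating maximum coverage beyond $1-1/e$ [17].

### 4.4 Proof of Theorem 2

We build a decision tree into the network. A policy that follows the true outcomes covers disjoint sets of targets. After a guess, its later seeds overlap its earlier ones.

**Construction.** Fix a small $\delta>0$ and then a large integer $\mu$. Put $K=k+\delta$. Consider a rooted tree with depths $0,\dots,k-1$, in which each non-leaf vertex $x$ has a child $xJ$ for every $\mu$-element set $J\subseteq[\mu^2]$.

Each tree vertex $x$ is a node of the network, called a *selector*. Tree-edges are not edges of the network. For each $e\in[\mu^2]$, a private path leads from $x$ to a *gate* $(x,e)$. The path consists of $(m-1)d$ edges of probability $1$, followed by one edge of probability $1/\mu$, called a *coin*. Let $L_x\subseteq[\mu^2]$ index the live coins of $x$.

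A *type* is a family of sets $Z_x\subseteq[\mu^2]$, one for each selector. In a random type, each $e$ belongs to each $Z_x$ independently with probability $\beta_i$, where $i$ is the depth of $x$ and
$$(1-\beta_i)^\mu=1-\frac1{K-i}.$$
A type is *alive at* $x$ if $Z_y\cap J=\emptyset$ for every tree-edge $(y,yJ)$ between the root and $x$. The gate $(x,e)$ *covers* the types that are alive at $x$ and have $e\in Z_x$.

Add $M$ target nodes, each with a type. Join each gate with probability $1$ to the targets whose types it covers. For large $M$, we can make the distribution of the targets' types lie within total variation $\delta$ of the random type. We can also make the number of other nodes, plus $k'$, at most $\delta M$. Up to an error of $2\delta$, influence divided by $M$ is then the measure of the covered types. The latency is at most $(m-1)d+1$.

A random type is alive at a given vertex of depth $i$ with probability $(K-i)/K$. So any $\mu$ gates of one selector cover measure $1/K$. One gate covers at most $\beta_i\le b/\mu$, where $b=\ln(1+1/\delta)$.

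**Pace $(m-1)d+1$.** Start at the root. After seeding $x$, observe $L_x$ and choose a $\mu$-element set $J$ that contains $L_x$ or is contained in it. Move to $xJ$ unless $x$ is a leaf.

The $k$ gate sets $\{x\}\times J$ cover disjoint sets of measure $1/K$. Since $|L_x|$ has mean $\mu$ and variance at most $\mu$, we have $\mathbb E|J\setminus L_x|\le\sqrt\mu$. The expected covered measure is thus at least
$$k/K-kb/\sqrt\mu.\tag{4}$$

**Pace $d$.** Fix a policy with $k'$ slots, and let $s(x)$ be the first slot in which it seeds $x$. Call a child $xJ$ of a seeded selector *guessed* if some selector in the subtree rooted at $xJ$ is seeded before slot $s(x)+m$. Form $L'_x$ from $L_x$ by deleting the elements of all guessed sets $J$, and then truncating to size $\mu$ if necessary.

Condition on the history through the choice in slot $\min(k',s(x)+m-1)$. The guessed sets of $x$ are then known, and there are at most $k'$ of them. A coin of $x$ can have been observed only if an interior node of its path was seeded, which holds for at most $k'$ coins. The other coins are independent and live with probability $1/\mu$. The deletion therefore removes at most $2k'$ elements in expectation, and the truncation at most $k'+\sqrt\mu$.

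A seed that is not a selector activates at most one gate. Apart from an expected measure of at most
$$k'(3k'+\sqrt\mu+1)\,b/\mu,\tag{5}$$
the covered types thus lie in the union, over seeded selectors $x$, of the sets
$$A_x=\{\text{types alive at }x\text{ with }Z_x\cap L'_x\ne\emptyset\}.$$

**Lemma 6.** In every run, $\bigcup_xA_x$ has measure at most $1-(1-\lceil k'/m\rceil/K)^m$.

*Proof.* Fix the run, so that only the type is random. Order the seeded selectors by nondecreasing depth. Let $y$ be one of them, of depth $i$, and let $U$ be the event that the type lies in no earlier $A_x$. Write the path to $y$ as $x_0,\dots,x_i=y$, with $x_{l+1}=x_lJ_l$.

Call a level $l<i$ *informed* if $x_l$ is seeded and $L'_{x_l}\cap J_l\neq\emptyset$. In that case $x_{l+1}$ is not guessed, so every seed in its subtree comes at least $m$ slots after $x_l$. The number $a$ of informed levels is therefore at most $\lfloor(s(y)-1)/m\rfloor$.

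Let $\tau$ be the first $l<i$ with $Z_{x_l}\cap J_l\ne\emptyset$, or $\tau=i$ if there is none. Then $\Pr[\tau=l]=1/K$ for $l<i$, and $\Pr[\tau=i]=(K-i)/K$. We claim that for each uninformed level $l$,
$$\Pr[U\mid\tau=l]\ge\Pr[U\mid\tau=i].$$

To see this, take a type conditioned on $\tau=i$. Redraw $Z_{x_l}\cap J_l$ conditioned to be nonempty, and redraw $Z_{x_{l+1}},\dots,Z_{x_{i-1}}$ freely. The new type has the law given $\tau=l$, and it is alive nowhere in the subtree of $x_{l+1}$. At every other seeded $x$, the set $Z_x\cap L'_x$ is unchanged, and the type can only cease to be alive. So $U$ is preserved, which proves the claim.

There are $i-a$ uninformed levels, so Bayes' rule gives $\Pr[\tau=i\mid U]\le(K-i)/(K-a)$. No descendant of $y$ precedes $y$, so $Z_y$ is independent of $U$ and $\tau$. As $|L'_y|\le\mu$,
$$\Pr[A_y\mid U]\le\frac1{K-a}\le\frac1{K-\lfloor(s(y)-1)/m\rfloor}.$$
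The slots $s(y)$ are distinct. The uncovered measure is therefore at least
$$\prod_{a=0}^{\lceil k'/m\rceil-1}\Big(1-\frac1{K-a}\Big)^m=\Big(1-\frac{\lceil k'/m\rceil}K\Big)^m.\qquad∎$$

Taking $\delta$ small and then $\mu$ large makes (4) close to $1$ and (5) close to $0$. Theorem 2 follows from Lemma 6. ∎

### 4.5 Proof of Theorem 3

We replace the explicit tree by a code. The policy must write an encoding of a sequence of coins, where writing symbol $j$ triggers coin $j$. Local constraints check its work. Constants in this subsection are absolute, and $N$ is a multiple of $4$ that is large in terms of $d$.

**Lemma 7 (after [13]).** There is a map $\mathrm{Enc}:\mathbb F_2^N\to(\mathbb F_2^8)^N$, with a circuit of size $N(\log N)^{O(1)}$, such that:

1. $\mathrm{Enc}(y)_j$ depends only on $y_1,\dots,y_{j-1}$.
2. If $y$ and $y'$ first differ at $i$, then for every $j\in(i,N]$ their encodings agree in at most half of the positions in $(i,j]$.

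**Lemma 8.** Let $\mathcal C=\{(\mathrm{Enc}(y),y)\}\subseteq\{0,1\}^{9N}$. For some integer $w$ with $d\le w\le(\log N)^{O(1)}$, there is a system of two-variable constraints on $9N$ input bits $(x,y)$ and $O(wN)$ auxiliary variables over constant alphabets, such that:

1. Each input bit occurs in $w$ constraints, and each auxiliary variable in $O(1)$.
2. Every word of $\mathcal C$ extends to a satisfying assignment.
3. An assignment violating $\nu$ constraints has its input within Hamming distance $O(\nu/w)$ of $\mathcal C$.

The proofs are in Secs. 7.3 and 7.4.

**Construction.** Divide the variables into $k=3N/2$ groups. For $j\le N$, *label group* $j$ holds the eight bits of $x_j$. Each of the other $N/2$ groups holds two bits of $y$ and $O(w)$ auxiliary variables. Create one selector node for each assignment to each group. Below, "feeds" means an edge of probability $1$.

- Each group has $(A+1)w$ *bonus* targets, fed by all its selectors. The constant $A$ is fixed below.
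- For each constraint and each pair of values that it forbids, there is one target. It is fed by every selector that gives one of the two variables a value different from the one in that pair.
- For each $j$, there are $2w$ targets $U_j$, fed by the selectors with $y_j=0$. There are also $w$ targets fed by the selectors with $y_j=1$.
- All selectors of label group $j$ feed the first node of a common path of $d$ nodes, whose edges have probability $1$. Its last node has an edge of probability $1/2$ to a node that feeds $U_j$. The coin $\xi_j\in\{0,1\}$ indicates whether this edge is live.

Each group meets $O(w)$ constraints. We can thus choose a constant integer $A\ge1$ such that no node reaches more than $Aw$ non-bonus targets. The latency is at most $d+1$, every node reaches $O(w)$ nodes, and there are $k\,2^{O(w)}$ nodes.

Let $\Lambda$ be the number of targets of the first two kinds plus $\sum_j(2+\xi_j)w$. Suppose one selector is seeded in each group, and the resulting assignment violates $\nu$ constraints. Then exactly
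$$\Lambda-\nu-w\,|\{j:y_j\ne\xi_j\}|\tag{6}$$
targets become active.

**Pace $d+1$.** Seed the label groups in order with $x_j=\mathrm{Enc}(\xi)_j$, which is known by then. Seed the other groups with $y=\xi$ and a satisfying extension. This *reference policy* activates $\Lambda$ targets and $k+dN+\sum_j\xi_j$ other nodes, which is $O(wN)$ in total. No policy activates more non-target nodes.

**Pace $d$.** Fix a deterministic policy, and let $z$ be the number of groups in which it seeds no selector. Define an assignment from the first selector seeded in each group, with arbitrary values in the $z$ empty groups.

At most $z$ seeds are not first selectors, and each adds at most $Aw$ targets. Each empty group loses its bonus. By (6), the shortfall $\Delta$ against the reference policy in the same realization satisfies
$$\Delta\ge\nu+w\,|\{j:y_j\ne\xi_j\}|+wz.\tag{7}$$

For $F\subseteq[N]$, call a run *$F$-good* if there is a string $y^*$ such that, for every $j\notin F$:

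- label group $j$ is seeded, and no node of its path is seeded;
- $x_j=\mathrm{Enc}(y^*)_j$ and $\xi_j=y^*_j$.

By (7) and Lemma 8, there is a constant $\delta>0$ such that every run with $\Delta\le\delta wN$ is $F$-good for some $F$ with $|F|\le N/200$.

**Lemma 9.** For each fixed $F$ with $|F|\le N/200$, the run is $F$-good with probability at most $2^{-N/10}$.

*Proof.* We show that a good run predicts many coins. For $r\le3N/4$, let $P_r$ be the set of $j\notin F$ whose label group is seeded in the first $2r$ slots. Let $f_r$ be the least $i\in[N]$ such that
$$|P_r\cap(i,j]|\le(j-i)/2\quad\text{for all }j\in(i,N].$$
The sequence $f_r$ is nondecreasing, with $f_0=1$. By Lemma 7, all strings whose encodings match $x$ on $P_r$ agree in the positions below $f_r$.

Immediately after the choice in slot $2r$, let an observer use these common values to predict $\xi_j$ for each
$$j\in(f_{r-1},f_r)\setminus(P_{r-1}\cup F).$$
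In an $F$-good run, every prediction is correct. Each predicted coin is also still unobserved, since its label group was not seeded before slot $2r-1$, only $d$ rounds earlier.

At most half of the open interval $(f_{r-1},f_r)$ lies in $P_{r-1}$. In an $F$-good run, $P_{3N/4}=[N]\setminus F$, so taking $j=N$ shows that $f_{3N/4}\ge N-2|F|$. The number of predictions is therefore at least
$$\tfrac12\big(N-2|F|-1-3N/4\big)-|F|\ge N/10.$$

Now consider an arbitrary run. Stop the observer if no string matches, or if a coin to be predicted has already been observed. Reveal each coin to the observer just after its prediction. The predicted positions are distinct, so each prediction is correct with conditional probability $1/2$. The bound follows. ∎

There are at most $2^{N/20}$ sets $F$ with $|F|\le N/200$. Hence $\Pr[\Delta\le\delta wN]\le2^{-N/20}\le1/2$. Since $\Delta\ge0$, we get $\mathbb E\Delta\ge\delta wN/2$, which is a constant fraction of the value of the reference policy. This proves Theorem 3. ∎

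## 5 Future Work

**The Exact Ratio.** We do not know whether either bound in $\gamma_m\le\rho(D,d)\le1-(1-1/m)^m$ is tight, even for $m=2$. Our policy maintains one simulated history, and maintaining several might improve it.

**Smaller Networks.** Theorem 3 uses quasi-polynomially many selectors. It remains open whether a bounded delay costs a constant fraction in networks of size polynomial in $k$, of bounded degree, or with undirected edges.

## 6 Conclusion

For networks of bounded latency and large budgets, seeding $m\ge2$ times per latency period retains, in the worst case, a fraction $1-1/e+\Theta(1/m)$ of the patient optimum. Most of the possible loss already occurs at $m=2$, where only the latest outcome is missing. Short and small cascades alone do not make this loss vanish.

# Supplementary Material

## 7 Missing Proofs

### 7.1 Proof of Lemma 1

Substituting $z=u^m$ turns the equation for $c_m$ into
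$$\int_0^1\frac{c\,dz}{1+cz^{1-1/m}}=1.$$
The integral increases with both $c$ and $m$, so $c_m\le c_2$. For $m=2$ the equation reads $\ln(1+c)=c/2$, which gives $c_2\approx2.513<3$.

Subtract the displayed equation from $\int_0^1c\,dz/(1+cz)=\ln(1+c)$. At $c=c_m$ we obtain
$$\ln(1+c_m)-1=\int_0^1\frac{c_m^2(z^{1-1/m}-z)\,dz}{(1+c_mz)(1+c_mz^{1-1/m})}\ge\gamma_m^2\int_0^1(z^{1-1/m}-z)\,dz\ge\frac{\gamma_m^2}{4m}.$$
In particular $\gamma_m>1-1/e$, so the right side exceeds $0.099/m$. Hence $1-\gamma_m\le e^{-1-0.099/m}\le1/e-1/(30m)$. ∎

### 7.2 Proof of Lemma 4

All probabilities are conditioned on $H_j$. Thus $\psi$ and $\psi^\circ$ are independent and have the same product law.

Let $(v_i,W_{i-1})$ be the pair for step $i$ of the continuation in $\psi^\circ$. The event $(v_i,W_{i-1})=(v,W)$ depends only on out-edges of nodes in $W$, whereas $B(v,W,\cdot)$ depends only on the other edges. Therefore
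$$\mathbb E\lambda_t=\sum_i\Pr[t\in B(v_i,W_{i-1},\psi)]=\sum_i\Pr[t\in B(v_i,W_{i-1},\psi^\circ)]=\Pr[t\in R_j],$$
where the last equality uses the disjointness of credits.

For the second moment, write
$$\mathbb E\lambda_t^2=jT\cdot\mathbb E\big[\mathbf 1[t\in B(v,W,\psi)]\,\lambda_t(\psi)\big].$$
Fix $(v,W)$, and list the prompt paths from $v$ to $t$ that avoid $W$. Let $\mathcal E_P$ be the event that $P$ is the first live path in the list. These events partition $\{t\in B(v,W,\psi)\}$. It suffices to show $\mathbb E[\lambda_t\mid\mathcal E_P]\le D+1$ whenever $\Pr[\mathcal E_P]>0$.

Let $F$ be the set of uncertain edges of $P$, and let $Z$ consist of $t$ and the tails of these edges. Then $|Z|\le D+1$. Fix another pair $(v',W')$. For $u\in Z$, let $\mathcal A_u$ be the event that some live prompt path from $v'$ to $u$ avoids $W'$ and uses no edge of $F$.

If $t\in B(v',W',\psi)$, follow a witnessing path until it ends or is about to use an edge of $F$. A prefix of a prompt path is prompt, so some $\mathcal A_u$ occurs.

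Each $\mathcal A_u$ is increasing and does not depend on the edges in $F$. Conditioning on $\mathcal E_P$ makes the edges of $F$ live and imposes a decreasing event on the other edges. By Harris's inequality [18], an increasing event and a decreasing event are nonpositively correlated under a product measure. Thus
$$\Pr[t\in B(v',W',\psi)\mid\mathcal E_P]\le\sum_{u\in Z}\Pr[\mathcal A_u]\le\sum_{u\in Z}\Pr[u\in B(v',W',\psi)].$$
Averaging over a random filler $(v',W')$ and multiplying by $jT$ gives
$$\mathbb E[\lambda_t\mid\mathcal E_P]\le\sum_{u\in Z}\mathbb E\lambda_u\le D+1.\qquad∎$$

### 7.3 Proof of Lemma 7

Choose $a_1,\dots,a_N\in\mathbb F_2^8$ independently and uniformly, and set $\mathrm{Enc}(y)_j=\sum_{i<j}y_ia_{j-i}$. Property 1 is immediate. The map consists of eight polynomial multiplications over $\mathbb F_2$, which have circuits of size $N(\log N)^{O(1)}$ [19].

By linearity, property 2 concerns the zero symbols of $\mathrm{Enc}(y)$ when the first $1$ of $y$ is at position $i$. The symbols in positions $i+1,\dots,i+\ell$ are independent and uniform, since the $r$-th is $a_r$ plus a combination of $a_1,\dots,a_{r-1}$. They depend on $y$ and $i$ only through the pattern $(y_i,\dots,y_{i+\ell-1})$, which takes $2^{\ell-1}$ values.

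For one pattern, more than $\ell/2$ of these symbols vanish with probability at most $2^\ell2^{-4\ell}$. The total failure probability is at most $\sum_{\ell\ge1}2^{\ell-1}2^{-3\ell}=1/6$, so a suitable choice exists. ∎

### 7.4 Proof of Lemma 8

We use Dinur's short assignment tester [14], which builds on [20]:

> There are a finite alphabet and a constant $\varepsilon_1>0$ such that every Boolean circuit of size $n$ has a system of $M\le n(\log n)^{O(1)}$ two-variable constraints on its input bits and on auxiliary variables over that alphabet, with two properties. Every accepted input extends to a satisfying assignment. Every assignment whose input is at relative Hamming distance $\delta$ from the accepted inputs violates at least $\varepsilon_1\delta M$ constraints.

Apply this to a circuit of size $N(\log N)^{O(1)}$ that accepts $\mathcal C$. Repeat all constraints equally often, if necessary, so that $M\ge dN$. Put $w=\lceil M/N\rceil$.

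We now apply the expander replacement of [21]. Replace each occurrence of a variable by its own auxiliary copy. Give each input bit $w$ further copies, each tied to the bit itself by an equality constraint. Connect all copies of each variable by equality constraints along a bounded-degree graph in which every set of $s$ vertices, with $s$ at most half the total, has at least $s$ boundary edges. Properties 1 and 2 follow.

Suppose an assignment violates $\nu$ of the new constraints. By expansion, at most $2\nu$ copies differ from the plurality value of their variable. The plurality assignment thus violates at most $3\nu$ original constraints, so its input is within distance $27N\nu/(\varepsilon_1M)=O(\nu/w)$ of $\mathcal C$.

If an input bit differs from its plurality value, each of its $w$ ties is either violated or involves one of those $2\nu$ copies. There are therefore at most $3\nu/w$ such bits, which proves property 3. ∎
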